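\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\SEA}{\ensuremath{\mathtt{SEA}}}
\newcommand{\Chr}{\mathrm{Chr}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{A Decision Procedure for String Logic with\\ at Most Two Cycles per Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the satisfiability of quantifier-free string formulas that combine word equations, regular membership and Presburger constraints on lengths. The general problem was recently shown to be undecidable. We measure a system of equations by its occurrence graph, which joins a variable to an equation once for each occurrence. Our main result is that satisfiability is decidable when every connected component of this graph has at most two independent cycles. There may be any number of components, and the regular constraints, disequalities and Presburger constraints are unrestricted. The bound is optimal: over two or more letters, a construction of Mansutti and Starchak gives undecidability with three cycles per component. The proof extends the decidability of existential arithmetic with addition and divisibility to constraints on runs of the Euclidean algorithm. It gives no upper bound on complexity.

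\keywords String logic $\cdot$ Satisfiability $\cdot$ Decision Procedure $\cdot$ Christoffel Words $\cdot$ Divisibility
\end{abstract}

\section{Introduction}

Verifying a program that manipulates strings requires reasoning about concatenation, regular expressions and lengths at the same time. Word equations alone are decidable by Makanin's theorem \cite{Makanin}. Adding length constraints makes them undecidable, as was recently announced by Li (see \cite{MS}) and proved by Gambhir \cite{Gambhir} and by Mansutti and Starchak \cite{MS}. It is therefore natural to ask where decidability ends.

The difficulty lies in cyclic dependencies between variables. Abdulla et al.\ \cite{Acyclic} decide acyclic formulas. Le \cite{Le} proposed a solver based on unfolding and cyclic proofs. His main theorem states that it terminates on a fragment $\mathtt{1SEA}$, in which each dependency graph has at most one cycle and the arithmetic is octagonal or finite affine. Lin and Majumdar \cite{LM} decide regular-oriented equations with length constraints, by a reduction to existential Presburger arithmetic with divisibility. Day and Konefal \cite{DK} decide quadratic equations in at most two unknowns with length constraints. The latter result is notable because an equation such as $X\,ab\,Y=Y\,ba\,X$ simulates an unbounded run of the Euclidean algorithm.

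In this work we determine how many cycles can be allowed. We count them in the undirected occurrence graph, and write $\SEA_k$ for the fragment with at most $k$ independent cycles in each connected component (Definition~\ref{def:rank}).

\begin{theorem}\label{thm:main}
Satisfiability is decidable for $\SEA_2$. Over an alphabet with at least two letters, it is undecidable for $\SEA_3$.
\end{theorem}

The first statement is our contribution. The second is a short consequence of \cite{MS}. A quadratic equation in two unknowns is a single component with at most two cycles. In $\SEA_2$ a component may have any number of variables and equations, and any number of components may be tied together by lengths and regular constraints. Thus many Euclidean runs can interact.

Compared with \cite{Le}, we allow a second cycle and remove all restrictions on the arithmetic. The two ways of counting cycles differ, however. Le's dependency graph follows each equation only once, so read literally it also admits single quadratic equations whose occurrence graph has many cycles. Later work treats that case as open \cite{LM}. We make no claim about it, and we do not use the results of \cite{Le}.

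\paragraph{Contributions.}
\begin{itemize}
\item We reduce $\SEA_2$ to existential arithmetic with addition, divisibility and \emph{Christoffel constraints}, which describe Euclidean runs observed through a finite group.
\item We prove that this arithmetic is decidable. This extends the theorem of Bel'tyukov \cite{Beltyukov} and Lipshitz \cite{Lipshitz}.
\item We show that two cycles per component is the exact threshold.
\end{itemize}

\section{Preliminaries}

\subsection{{\SEA} String Logic}

We use the logic {\SEA} of \cite{Le} over a finite alphabet $\Sigma$. A term is a concatenation of letters and string variables. A formula is a Boolean combination of equations between terms, memberships of terms in regular languages, and Presburger constraints on lengths and integer variables. String variables range over $\Sigma^*$.

\subsection{Normalized Form}

Every formula is a disjunction of \emph{normalized} formulas, which are conjunctions of word equations, word disequalities, regular memberships and one Presburger formula.

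\begin{definition}[Cycle Rank]\label{def:rank}
The \emph{occurrence graph} of a normalized formula has a vertex for each string variable and each word equation, and an edge for each occurrence of a variable in an equation. The \emph{cycle rank} of a connected graph is its number of edges, minus its number of vertices, plus one. A formula is in $\SEA_k$ if, in each disjunct of its disjunctive normal form, every component of the occurrence graph has cycle rank at most $k$.
\end{definition}

Letters, disequalities, memberships and arithmetic contribute no edges.

\subsection{Systems of Divisibilities}

Let $\Psi$ be a finite system of constraints $f\mid g$, where $f,g$ are linear polynomials with integer coefficients in ordered variables $x_1\prec\dots\prec x_n$. The constraint $f\mid g$ includes $f\neq0$, and we call $f$ its \emph{modulus}. The \emph{leading variable} of a polynomial is the last variable occurring in it.

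For a primitive polynomial $f$, let $M_f$ be the smallest $\ZZ$-module that contains $f$, and contains $bg'$ whenever $b\in\ZZ$, $bf'\in M_f$ and $f'\mid g'$ is in $\Psi$. The system is \emph{increasing} if $M_f\cap\ZZ[x_1,\dots,x_k]=\ZZ f$ for every primitive $f$ with leading variable $x_k$. A \emph{solution modulo a prime $\ell$} is an integer assignment with $f\ne0$ and $v_\ell(f)\le v_\ell(g)$ for each constraint, where $v_\ell$ is the $\ell$-adic valuation.

\begin{theorem}[{\cite{Lipshitz}, in the form of \cite[Theorem 4]{DHMP}}]\label{thm:lip}
An increasing system that has a solution modulo every prime has a solution in $\NN^n$.
\end{theorem}

Both hypotheses survive the change of variables $x_i'=x_i-C(1+x_1+\dots+x_{i-1})$. Taking $C$ large, we can therefore also require that finitely many given polynomials have the sign of their leading coefficient.

\section{Illustrative Example}

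This section is informal. For a regular language $\mathcal R$, consider
\[
\begin{array}{l}
X\,ab\,Y=Y\,ba\,X\ \wedge\ X'\,ab\,Y'=Y'\,ba\,X'\ \wedge\\
XX'\in\mathcal R\ \wedge\ |X'|=|X|+1\ \wedge\ |Y'|=|Y|.
\end{array}
\]
There are two components, each of cycle rank two. Put $p=|X|+2$ and $q=|Y|+2$. The first equation has a solution with these lengths exactly when $p$ and $q$ are coprime, and the solution is built by the Euclidean run on $(p,q)$. The second is built by the run on $(p+1,q)$. The membership inspects both runs, which soon have nothing in common.

We move $(p,q)$ along a line $(p,q)+t(a,b)$. For suitable $(a,b)$, the automaton for $\mathcal R$ sees no change in the first run when $t$ is a multiple of $e(aq-bp)$, for a constant $e$. For the second run the corresponding modulus is $e(aq-bp-b)$. The two moduli are almost coprime, so the Chinese remainder theorem lets us adjust the runs independently. Using several directions in turn, we can replace each run by finitely many divisibilities, and then apply Theorem~\ref{thm:lip}.

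\section{The Solver}

\subsection{Overview}

The solver translates its input into an equisatisfiable formula $\beta$ of an arithmetical \emph{base logic}. It then runs two searches in parallel.
\begin{enumerate}
\item It searches for a solution of $\beta$, and returns \texttt{SAT} if it finds one.
\item It searches for a proof, in a fixed theory $\TT$, that $\beta$ has no solution, and returns \texttt{UNSAT} if it finds one.
\end{enumerate}
The theory $\TT$ is Peano arithmetic together with the finitely many true sentences expressing facts (F1)--(F3) and Lemmas~\ref{lem:run}--\ref{lem:shear} below. Adding them saves us from formalizing their proofs. The main task is to show that one of the searches succeeds.

\subsection{Base Logic}

Let $L$ and $R$ be the morphisms of $\{\sA,\sB\}^*$ given by
\[
L:\ \sA\mapsto\sA,\ \sB\mapsto\sA\sB,\qquad\qquad R:\ \sA\mapsto\sA\sB,\ \sB\mapsto\sB .
\]
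A \emph{Christoffel morphism} $\theta$ is a possibly empty product of factors $L$ and $R$. A \emph{mark} of $\theta$ is a factorization $\theta(C)=YC'Y'$ in which $C,C'$ are letters. Let $\theta$ have marks $\theta(C_j)=Y_jC_j'Y_j'$.

Give the letters positive weights $\lambda(\sA)=p_0$ and $\lambda(\sB)=q_0$. The \emph{tuple} of $\theta$ is
\[
S=(p,q,x_1,x_2,\dots),\qquad p=\lambda(\theta(\sA)),\quad q=\lambda(\theta(\sB)),\quad x_j=\lambda(Y_j).
\]
We call $(p,q)$ its \emph{pair} and $(p_0,q_0)$ the \emph{bottom}. A pair of positive numbers is \emph{balanced} if neither exceeds twice the other. For a morphism $\gamma$ from $\{\sA,\sB\}^*$ to a finite group $G$, the \emph{colour} of $\theta$ consists of $\gamma(\theta(\sA))$, $\gamma(\theta(\sB))$ and the triples $(C_j,C_j',\gamma(Y_j))$. We always write $e=|G|$.

\begin{definition}[Base Formula]
Let $\kappa$ specify $G$, $\gamma$ and a colour. The \emph{Christoffel constraint} $\Chr_\kappa(p_0,q_0;S)$ says that $(p_0,q_0)$ is balanced and that some marked Christoffel morphism of this colour has tuple $S$. A \emph{base formula} is a positive existential formula over $\NN$ whose atoms are linear equations and inequalities, divisibilities and Christoffel constraints.
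\end{definition}

Every Presburger formula is equivalent to a base formula. We use three basic facts.
\begin{description}
\item[(F1)] Removing the last factor of $\theta$ performs one step of the subtractive Euclidean algorithm on $(p,q)$. If $\theta=\theta'\circ\theta''$, we call $\theta'$ the \emph{lower} and $\theta''$ the \emph{upper} part. Each mark splits uniquely into a mark of $\theta''$ and a mark of $\theta'$. For a fixed marked upper part, the colour of $\theta$ depends only on that of $\theta'$, and the tuple of $\theta$ is a fixed linear function of that of $\theta'$.
\item[(F2)] Reversing words and exchanging the letters exchanges $L$ and $R$. This \emph{mirrors} a constraint into an equivalent one with pair $(q,p)$, by a linear change of its arguments.
\item[(F3)] The Parikh vectors $U,V$ of $\theta(\sA),\theta(\sB)$ range over all pairs in $\NN^2$ with $\det(U,V)=1$. Write $|z|$ for the sum of the coordinates of $z$, and put $W=U+V$, $N=|W|$ and $h(z)=\det(z,W)$. The lattice path of $\theta(\sA\sB)$, extended periodically in both directions, visits exactly the points $P\in\ZZ^2$ with $0\le h(P)<N$ (see \cite{BLRS}).
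\end{description}

\subsection{Reduction to the Base Logic}

Let $\mathcal E\subseteq(\Sigma^*)^n$. Fix a morphism $\mu$ from $\Sigma^*$ to a finite monoid $\mathbb M$, a number of pieces for each coordinate, and a $\mu$-value for each piece. The corresponding \emph{profile} of $\mathcal E$ is the set of length vectors of all such factorizations of tuples in $\mathcal E$. We call $\mathcal E$ \emph{tame} if a base formula defining each profile can be computed.

\begin{lemma}\label{lem:closure}
The set $\Sigma^*$ is tame. Tame relations are effectively closed under products, finite unions, deleting and permuting coordinates, regular conditions on coordinates, and base formulas on their lengths. They are also closed under adjoining, as new coordinates,
\begin{enumerate}
\item[(a)] a concatenation of coordinates;
\item[(b)] the factors of an arbitrary factorization of a coordinate into two words;
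\item[(c)] an arbitrary power of a coordinate;
\item[(d)] the words $\theta(\sA)$ and $\theta(\sB)$, for an arbitrary Christoffel morphism $\theta$, with $\sA,\sB$ replaced by two nonempty coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two sentences are immediate, since the lengths in a regular language form an ultimately periodic set. In (a)--(d), each cut of a new coordinate falls in a copy of an old coordinate, and we transfer it there. We guess the order of all cuts in the old coordinates and the $\mu$-values of the resulting pieces. This is a profile of the old relation, and it settles (a) and (b).

For (c), with a nonempty word $w$, it remains to describe the number $n$ of whole copies of $w$ between consecutive cuts. The sequence $\mu(w)^n$ is ultimately periodic. So it suffices to impose on $y=n|w|$ conditions of the form $y=i|w|$, or $y\ge i|w|$ and $k|w|$ divides $y-i|w|$, with constants $i,k$.

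For (d), split $\theta$ into maximal runs of equal factors. A bounded number of runs is handled by (a) and (c), so assume there are at least $2|\mathbb M|^2+2$. For odd $i$, consider the lower part made of the first $i$ runs and one more factor. Its two words have balanced lengths. Two of the first $|\mathbb M|^2+1$ such parts give the same pair $(a,b)$ of $\mu$-values. The morphism between them contains both $L$ and $R$, so both its images begin with $\sA$ and end with $\sB$. Hence $a,b\in a\mathbb Mb\cap\mathbb Mab\mathbb M$. In a finite monoid this puts $a$, $b$ and $ab$ in one $\mathcal H$-class, which is then a group $G$.

After applying (a) and (c) to this lower part, we may thus assume that the two old coordinates have balanced lengths and have $\mu$-values in $G$. These values define $\gamma$. For each cut, including the ends of the new words, mark a copy that contains it. Linear conditions on the $x_j$ say whether consecutive marked copies are equal, adjacent or further apart. In the last case the copies between them have value $\gamma(Y_jC_j')^{-1}\gamma(Y_{j+1})$. A disjunction over all suitable colours defines the profile.
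\qed
\end{proof}

\begin{lemma}\label{lem:overlap}
The set of triples $(X,Y,O)$ such that $XY$ is nonempty and $O$ is a common prefix of $(XY)^\omega$ and $(YX)^\omega$ is tame.
\end{lemma}

\begin{proof}
If $XY=YX$, then $X$ and $Y$ are powers of one word, and (b) and (c) apply. Otherwise, cancel the shorter word from the front of the longer until neither is a prefix of the other. This ends at nonempty words $X_0,Y_0$, for which we write $\sA,\sB$. Then $(X,Y)=(\sigma(\sA),\sigma(\sB))$, where $\sigma$ is a product of $L$ and $\tilde R:\sA\mapsto\sB\sA,\ \sB\mapsto\sB$. Let $\theta$ be the same product with $R$ in place of $\tilde R$. It has the same Parikh vectors, and for some word $Z$,
\[
\theta(\sA\sB)=\sA Z\sB,\qquad \sigma(\sA\sB)=Z\sA\sB,\qquad \sigma(\sB\sA)=Z\sB\sA .
\]
This follows by induction: a further factor on the left replaces $Z$ by $L(Z)\sA$ or by $\tilde R(Z)\sB=\sB R(Z)$. So the possible words $O$ are the prefixes of $ZZ_0$, where $Z_0$ is a common prefix of $X_0$ and $Y_0$. Conversely, any $\theta$ and any nonempty $X_0,Y_0$ with a common prefix $Z_0$ give valid triples in this way. All these words are obtained by (a), (b) and (d).
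\qed
\end{proof}

\begin{lemma}\label{lem:component}
The solution set of a connected system of word equations of cycle rank at most two is tame, uniformly in the system.
\end{lemma}

\begin{proof}
Replace each occurrence of a letter by a fresh variable with a regular condition. Fix a spanning tree of the occurrence graph, and rename apart the occurrences outside it. This leaves a system whose graph is a tree, together with two equalities between variables, which may be trivial.

\emph{Step 1: the first equality.} Take a solution. Draw the value of each variable and each equation as a directed path, and glue these paths along the occurrences. The result is a tree. Now glue the two paths of the first equality: identify their initial vertices, and then fold their edges together one at a time. The identification creates at most one cycle and folding creates none. So the resulting graph $\Gamma$ has at most one cycle.

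Every vertex other than an endpoint of a variable has an incoming and an outgoing edge. After suppressing such vertices of degree two, the size of $\Gamma$ is therefore bounded in terms of the system. We enumerate the possible graphs, together with the walk of each variable up to its number of turns around a directed cycle.

Conversely, label the edges of such a graph by arbitrary nonempty words. The tree system and the first equality hold whenever their two sides are the same walks. This depends only on the enumerated data and on equalities of lengths. By Lemma~\ref{lem:closure}, it remains to treat the second equality, which says that two walks $\omega,\omega'$ spell the same word.

\emph{Step 2: the shape of the second equality.} With one exception, it has the form
\begin{equation}\label{eq:shape}
E\,X\,Z\,Y\,F=E'\,X\,Z'\,Y\,F'.
\end{equation}
Here $E,E',X,Y,F,F'$ are possibly empty products over disjoint sets of edges, which occur neither in $Z,Z'$ nor on a directed cycle. By (b) we may treat these six as free words. Moreover, either $Z$ and $Z'$ are both walks along the directed cycle, or $Z'$ is a product of edges that occur nowhere else.

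Indeed, suppose $\Gamma$ has a directed cycle. Contracting it turns $\omega,\omega'$ into directed paths in a tree, which meet in at most one subpath. If both walks touch the cycle, let $Z,Z'$ be their parts on it. Otherwise, say $\omega'$ avoids the cycle. Take the common subpath as $X$ or as $Y$, so that any part of $\omega$ on the cycle lies in $Z$, and let $Z'$ be empty.

If there is no directed cycle, then $\omega,\omega'$ are paths, and they meet in at most two subpaths. This gives (\ref{eq:shape}) unless two common subpaths occur in opposite orders. In that exceptional case the equality reads $E_0XE_1YE_2=F_0YF_1XF_2$, and we restart Step~1 on this equation. Its tree is a single path, so the new $\Gamma$ is covered by one directed walk. Hence it has a directed cycle or is a path, and the exception does not recur.

\emph{Step 3: solving (\ref{eq:shape}).} Write it as $EXT=E'XT'$, and suppose by symmetry that $|E|\le|E'|$. It holds if and only if there are words $J,J'$ with
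\[
T=JT',\qquad E'=EJ',\qquad XJ=J'X .
\]
Given $J$, the last equation says that $J$ is empty or $X$ is a suffix of a power of $J$, and that $J'$ is the prefix of $XJ$ of length $|J|$. So $X,E,E'$ can be recovered by Lemma~\ref{lem:closure} from the solutions of $T=JT'$. We remove $Y,F,F'$ in the same way.

What remains is $J_1ZJ_2=J_3Z'J_4$ with free words $J_i$, some of them empty. It says that $Z$ and $Z'$ agree where they overlap. If $Z'$ is free or there is no overlap, (a)--(c) suffice. Otherwise the overlap $O$ is read along the cycle from two starting points. If $X_1,Y_1$ are the two arcs between these points, then $(X_1,Y_1,O)$ is as in Lemma~\ref{lem:overlap}. From such a triple we recover the edges of the cycle and the words $Z,Z',J_i$ by (a)--(c). The starting points are fixed by congruences modulo the length of the cycle.
\qed
\end{proof}

\begin{proposition}\label{prop:reduce}
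From a formula of $\SEA_2$ one can compute an equisatisfiable base formula.
\end{proposition}

\begin{proof}
For each normalized disjunct, take the product of the relations of Lemma~\ref{lem:component}. Adjoin the terms that occur in memberships and disequalities by (a). Two words differ if and only if their lengths differ, or they have different letters after prefixes of equal length. So all remaining conjuncts can be imposed by Lemma~\ref{lem:closure}.
\qed
\end{proof}

\section{Correctness}

\subsection{Soundness}

The axioms of $\TT$ are true in $\NN$, so by Proposition~\ref{prop:reduce} both answers of the solver are correct. We now prove the three lemmas among these axioms. The first changes the length of one run.

\begin{lemma}\label{lem:run}
Suppose $\Chr_\kappa(p_0,q_0;p,q,\bar x)$ holds and $q>2p$. Let $q'>2p$ and $x_j'\ge0$ satisfy $q'\equiv q$ and $x_j'\equiv x_j$ modulo $ep$. Assume that for each $j$ one of the following holds:
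\begin{enumerate}
\item[(i)] $C_j=\sA$ and $x_j'=x_j$;
\item[(ii)] $C_j=\sB$ and $q'-x_j'=q-x_j$;
\item[(iii)] $C_j=\sB$, $x_j<q-2p$ and $x_j'<q'-2p$.
\end{enumerate}
Then $\Chr_\kappa(p_0,q_0;p,q',\bar x')$ holds.
\end{lemma}

\begin{proof}
As the bottom is balanced, $\theta=\theta'\circ L^n$ with $\theta'(\sB)$ of weight in $(p,2p]$. Thus $\theta(\sB)=\theta'(\sA)^n\theta'(\sB)$. Change $n$ by $(q'-q)/p$. Marks of type (ii) keep their distance from the end, and marks of type (iii) move between copies of $\theta'(\sA)$. Every relevant prefix gains or loses a multiple of $e$ copies, so the colour is unchanged.
\qed
\end{proof}

The second lemma is a small model property for constraints whose pairs are linearly related.

\begin{lemma}\label{lem:small}
Consider Christoffel constraints with given bottoms and unknown tuples $S=(S^1,\dots,S^n)$, whose pairs are the columns $\bv^1,\dots,\bv^n$. Add equations $\bv^i=A_i\bv^1$ with $A_i\in\mathrm{GL}_2(\QQ)$ for all $i$, and finitely many conditions $\varphi(S)=b$ or $\varphi(S)\ge b$ with integer linear forms $\varphi$. Suppose the bottoms and all $|b|$ are at most $H$. If there is a solution, there is one with all entries at most $CH$, where $C$ is computable from the colours, the $A_i$ and the forms $\varphi$.
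\end{lemma}

\begin{proof}
All implied constants are computable from these data, and all rational coefficients below have bounded denominators. Let $B$ be the larger entry of $\bv^1$. We may assume $B\ge H$.

We first remove the inequalities. The slack $\varphi(S)-b$ is a sum of $O(1)$ natural numbers below $B$. Each has the form $x+o$, where $x$ is the weight of a new mark of the first morphism and $0\le o<H$. So the inequality can be replaced by an equation with right-hand side $O(H)$.

Take a solution whose first morphism $\theta^1$ has the fewest factors. A \emph{station} is a factorization of $\theta^1$ in which the upper part is empty or the lower pair is balanced, and the larger entry $s$ of the lower pair is at least $H$.

\emph{There are $O(1)$ stations.} Fix a station. Let $M$ be the matrix that takes its lower pair to $\bv^1$. Its entries are $O(B/s)$. For a row vector $r$ put
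\[
\|r\|=\max\bigl(|r\bv^1|/s,\ \|r\|_\infty\, s/B\bigr).
\]
We have $|\det(r,r')|\,B\le|r\bv^1|\,\|r'\|_\infty+|r'\bv^1|\,\|r\|_\infty\le2B\|r\|\|r'\|$. The rows $r'$ of $M^{-1}$ have norm $O(1)$, and the entries of $rM$ are the numbers $\pm\det(r,r')$. Hence
\begin{equation}\label{eq:norm}
rM=O(\|r\|).
\end{equation}
In particular, nonzero vectors with bounded denominators have norm at least some constant $c>0$.

For $i>1$, remove factors from the end of $\theta^i$ until both entries of its pair are at most $C_1s$, for a large constant $C_1$. Let $M_i$ be the matrix of the removed upper part, and put $M_1=M$. We claim that $M_i=O(B/s)$. This is clear if nothing is removed. Otherwise, say the last step goes from $(p,q)$ to $(p,q-p)$, so that $q>C_1s$. This step leaves the second column of the matrix unchanged, so that column is $O(B/(C_1s))$. The first row $r$ of $M_i^{-1}A_i$ then has $\|r\|_\infty=O(B/(C_1s))$ and $r\bv^1=p$. For $C_1$ large, $\|r\|\ge c$ forces $p\ge cs$, which bounds the first column. This proves the claim. By (\ref{eq:norm}), $A_i'=M_i^{-1}A_iM=O(1)$.

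The rows of $M_i$ are the Parikh vectors $U,V$ of the upper part. If a prefix of the image of $\sA\sB$ under this part has Parikh vector $\alpha U+\beta V$, then (F3) gives $0\le\alpha-\beta<N$ and $0\le\alpha|U|+\beta|V|\le N$. So $\alpha,\beta=O(N)=O(B/s)$, and the weight of the prefix is $(\alpha,\beta)A_i\bv^1$. It follows that each $\varphi(S)$ is a fixed combination of the lower marks, plus $r\bv^1$ with $\|r\|_\infty=O(B/s)$. Since $b$ and the lower marks are $O(s)$, we get $\|r\|=O(1)$, and so $rM=O(1)$.

Thus, with the upper parts fixed, the system becomes a system of the same kind for the lower parts, with the same right-hand sides. Its coefficients $A_i'$ and $rM$ and its colours range over a set of size $O(1)$. If two stations gave the same system, we could put the lower parts of the later one under the upper parts of the earlier one. This would shorten $\theta^1$.

\emph{Sizes drop slowly.} Consider a station that is not the bottom. Let $f\le q$ be the entries of its pair, taken after one more Euclidean step if the pair is balanced. Then $q\ge s/2$, and the next balanced pair has an entry at least $f$. It suffices to show $q=O(f+H)$, for then $B=O(H)$ by the bound on the number of stations.

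Suppose $q/(f+H)$ is large. The lower pairs at this station are bounded invertible linear images of $(f,q)$. After $O(1)$ steps, each therefore has entries $c_1f$ and $c_2q+c_3f$, with bounded coefficients and $c_1,c_2>0$. A run of $n_i$ equal factors follows, down to a balanced pair of size $O(f)$. Keep everything fixed except the $n_i$ and, for each mark in a repeated copy, the index $n_{ij}$ of that copy, with $0\le n_{ij}<n_i$. The colours depend only on these numbers modulo the group orders. Divided by $f$, the linear equations have bounded coefficients and right-hand sides $O(1+H/f)$. By the standard bound for integer programs \cite{GS}, there is a solution with $n_1=O(1+H/f)$. Minimality gives $q=O(f+H)$.
\qed
\end{proof}

The third lemma moves a solution along a line. For an integer vector $u=(a,b,\xi_1,\xi_2,\dots)$ put $D(u,S)=aq-bp$. We call $u$ \emph{free} at a solution $S$ of a constraint if $D(u,S)\ne0$ and $S+tu$ is a solution, with the same bottom, for every multiple $t\ge0$ of $eD(u,S)$.

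With the notation of (F3), define a linear function on the plane by $u(\alpha U+\beta V)=\alpha a+\beta b$. The \emph{pins} are the following pairs $(P,\xi)$. Three of them are $(0,0)$, $(U,a)$ and $(W,a+b)$. For each mark there are two more: $P$ is the point just before or just after the marked letter on the path of $\theta(\sA\sB)$, and $\xi$ is $\xi_j$ if $C_j=\sA$ and $a+\xi_j$ if $C_j=\sB$.

\begin{lemma}\label{lem:shear}
Let $a,b>0$ and $a+b<N$. Let $0\le\xi_j\le a$ if $C_j=\sA$, and $0\le\xi_j\le b$ if $C_j=\sB$. Suppose that for every pin $(P,\xi)$, the closed triangle bounded by the lines
\[
h(z)=-\tfrac12,\qquad |z|=|P|,\qquad u(z)=\xi
\]
contains no lattice point off the third line. Then $u$ is free at $S$.
\end{lemma}

\begin{proof}
Let $\LL$ be the first line, and let $\Box P$ be the open unit square with lower right corner $P$. By (F3), $P$ is on the path exactly when $\LL$ meets $\Box P$. In that case $\LL$ meets the diagonal of $\Box P$ that lies on $|z|=|P|$.

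A curve avoiding $\ZZ^2$ has a \emph{value} in $G$: read $\sA^{\pm1}$ at each crossing of a vertical grid line and $\sB^{\pm1}$ at each crossing of a horizontal one, and apply $\gamma$. Points on grid lines count with the square above or to the right. Values are invariant under lattice translations and under homotopy in $\RR^2\setminus\ZZ^2$. Along $\LL$ one reads the word of the path.

Let $c=\pm(aV-bU)$. As $|h(c)|=a+b<N$, its coordinates do not have opposite signs, and we choose $c\ge0$. Then $u(c)=0$ and $\lambda(c)=|D(u,S)|>0$. In particular no two of the three lines are parallel. Write $t=n\lambda(c)$, where $e\mid n$, and consider the shear
\[
\Phi(z)=z+n\,u(z)\,c .
\]
The vectors $\Phi U,\Phi V$ belong to a Christoffel morphism $\theta'$ with pair $(p+ta,q+tb)$ and line $\Phi\LL$. We show that each point $P+n\xi c$ is on the path of $\theta'$, and that the values between pins are unchanged.

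Fix a pin. Let $z$ and $z+v$ be the points where the second line meets the first and the third, so $v=k(1,-1)$ for some $k$. Then $h(v)=kN$ and $u(v)h(c)=-k(a+b)|c|$. Put
\[
\sigma=\frac{n(a+b)|c|}{N+n(a+b)|c|}\in[0,1),\qquad y=z+\sigma v,\qquad y_0=y+n(\xi-u(y))c .
\]
Direct computation gives $y_0\in\LL$, $u(y_0)=u(y)$ and $\Phi y_0=y+n\xi c$. The small triangle $z,y,y_0$ lies in the given triangle and avoids the third line, unless $v=0$, when it is the point $z$. So it contains no lattice point. Hence $y\in\Box P$, and $\Phi\LL$ meets $\Box(P+n\xi c)$ at $\Phi y_0$.

Take a second pin, with points $y',y_0'$. Since the small triangles contain no lattice point, the polygonal curve $y,y_0,y_0',y'$ has the old value between the pins. The segment from $\Phi y_0$ to $\Phi y_0'$ has the new value. Cut both curves where their parts on $\LL$ and $\Phi\LL$ cross the lines $u\in\ZZ$. Corresponding pieces lie in the same closed strip between two consecutive such lines, and their endpoints differ by integer multiples of $nc$. A strip minus its lattice points is simply connected and invariant under translation by $c$. So a curve in it from a point $w$ to $w+nc$ has an $n$-th power as its value, and this is trivial. The two values are therefore equal.

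The bounds on $\xi_j$ keep each mark inside $\theta'(C_j)$. Thus $\theta'$ has the same colour as $\theta$, and its tuple is $S+tu$.
\qed
\end{proof}

\subsection{Decidable Fragment}

Termination follows from a transfer theorem.

\begin{theorem}[Transfer]\label{thm:transfer}
A base formula with a solution in some model of $\TT$ has a solution in $\NN$.
\end{theorem}

Fix a model $\MM$ of $\TT$, and work with its positive and negative integers. Write $y\lesssim y'$ if $|y|\le C|y'|$ for a standard $C$. Write $y\asymp y'$ if this holds in both directions, and $y\ll y'$ if $y'\lesssim y$ fails. Coefficients of linear forms are always standard.

Let $\Lambda$ be a finitely generated group of integers of $\MM$, and let $\Lambda'=\{y\in\Lambda: y\lesssim H\}$ be a proper subgroup. A \emph{direction} is a homomorphism $\Lambda/\Lambda'\to\ZZ$, and a \emph{real direction} is one to $\RR$. No nonempty sum of positive elements of $\Lambda\setminus\Lambda'$ lies in $\Lambda'$. By Gordan's theorem, the real directions that give finitely many elements of $\Lambda\setminus\Lambda'$ their true signs therefore form a nonempty open cone.

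A true Christoffel constraint with arguments in $\Lambda$ is \emph{wide} if its bottom is in $\Lambda'$ and $p,q$ are linearly independent modulo $\Lambda'$. A \emph{certificate} at $S$ for a standard vector is a finite set of linear forms in $(p_0,q_0,S)$ with the following property. In every model of $\TT$, the vector is free at every solution where these forms have the same signs ($-$, $0$ or $+$) as at $S$.

\begin{lemma}\label{lem:cone}
Let $\Pi\subseteq\Lambda\setminus\Lambda'$ be a finite set of positive elements. Take finitely many wide constraints, in each of which $p+q$ has the largest order of magnitude in $\Lambda$. There is a nonempty open cone of real directions, positive on $\Pi$, such that for every direction $u$ in it and each of the constraints, $u(S)$ has a certificate at $S$.
\end{lemma}

\begin{proof}
Let $B>0$ have the largest order of magnitude in $\Lambda$, and let $s(y)$ be the standard part of $y/B$. We take $u$ to be a positive multiple of $s+\delta w$, with $\delta>0$ small. Here $w$ is a real direction that gives the true signs to those elements of a finite set $F$ that lie outside $\Lambda'$. We also require that $(w(p),w(q))$ is not parallel to $(s(p),s(q))$ for any of the constraints, which is possible as they are wide.

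Put into $F$ the set $\Pi$ and all $p$, $q$, $x_j$, $p-x_j$, $q-x_j$. As $N$ is nonstandard, the numerical hypotheses of Lemma~\ref{lem:shear} then hold. It remains to check its triangles, which do not depend on the scaling of $u$.

Fix a pin $(P,\xi)$, and use coordinates $(\alpha,\beta)$ for $\alpha U+\beta V$. Put $y(\alpha,\beta)=\alpha p+\beta q-\lambda(P)$, an element of $\Lambda\otimes\RR$. The first line is $\alpha-\beta=-\frac12$, and the third is $u(y)=0$. Every vector $v$ satisfies
\begin{equation}\label{eq:weight}
\lambda(v)=\frac{|v|}{N}(p+q)+\frac{h(v)}{N}(p_0-q_0).
\end{equation}
Applying this to $U$, $V$ and $P$ shows that the second line is infinitely close to the real line $\LL_0$ given by $s(y)=0$.

The standard part of the triangle thus has two vertices on $\LL_0$ that do not depend on $\delta$. They are the point $z_0$ on the first line and the point $z_1$ where $w(y)=0$. As $\delta\to0$, the third vertex tends to $z_0$. So for small $\delta$, locally uniformly in $w$, every lattice point of the triangle is a standard point of the segment $[z_0,z_1]$.

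Suppose $Q$ is such a lattice point off the third line. Then $w(y(Q))\neq0$, so $y(Q)\notin\Lambda'$. By (\ref{eq:weight}), $|Q|-|P|$ has the strict sign of $y(Q)$. Also $u(Q)-\xi$ has the sign of $w(y(Q))$. But $|z|-|P|$ and $u(z)-\xi$ never have the same strict sign in the triangle. This is because both vanish at one vertex, and on the opposite side they increase together and vanish at its two ends. So it suffices to arrange that $y(Q)$ and $w(y(Q))$ have the same sign for all lattice points $Q\in[z_0,z_1)$.

If $\LL_0$ has at most one lattice point $Q$, put $y(Q)$ into $F$. Otherwise its lattice points form a progression $(Q_i)_{i\in\ZZ}$, and the $y(Q_i)$ form a progression whose difference is not in $\Lambda'$. Choose $I$ such that $z_0$ lies between $Q_{-I}$ and $Q_I$, and such that on each of the ranges $i\ge I$ and $i\le-I$ the $y(Q_i)$ are outside $\Lambda'$ and of constant sign. Put $y(Q_i)$ into $F$ for $|i|\le I$. If $Q_i\in[z_0,z_1)$ with $i>I$, then $Q_I$ also lies in this segment, on which $w(y)$ has constant sign. So the signs agree at $Q_i$ too. The case $i<-I$ is symmetric. Note that $F$ does not depend on $w$.

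By Lemma~\ref{lem:shear}, $u(S)$ is free at $S$. For fixed $u$, this verification used only the signs of standard linear forms in $(p_0,q_0,S)$. It therefore applies to every solution, in any model of $\TT$, that has all the same signs. By compactness, finitely many of the forms suffice.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:transfer}]
We may assume that the formula is a conjunction of atoms. From its solution in $\MM$ we build a system to which Theorem~\ref{thm:lip} applies.

\paragraph{Setup.}
Let $\Lambda$ be the group generated by $1$ and the values of the variables. Its nonzero elements have finitely many orders of magnitude, $1=H_0\ll H_1\ll\dots\ll H_m$. The \emph{level} of $y\lesssim H_m$ is the least $k$ with $y\lesssim H_k$, and $y$ is \emph{principal} if $y\asymp H_k$. Let $\Lambda_k$ consist of the elements of $\Lambda$ of level at most $k$.

We proceed in rounds $k=m,\dots,1$. Round $k$ chooses a basis $z=(z_1,\dots,z_d)$ of $\Lambda_k$ modulo $\Lambda_{k-1}$, introduces auxiliary variables, and enlarges $\Lambda$ by elements of level below $k$. The $H_k$ never change. In the end every element of $\Lambda$ is a unique integer linear polynomial in the basis elements, which we then regard as variables. Linear equations true in $\Lambda$ become identities. We order the variables by level. Within level $k$, the auxiliary variables of round $k$ come first, followed by $z_1\prec\dots\prec z_d$.

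We maintain \emph{declared} signs, \emph{declared} divisibilities and \emph{pending} Christoffel constraints, with two invariants.
\begin{itemize}
\item Every standard assignment that satisfies all three gives a solution of the formula.
\item Before round $k$, each pending constraint is true in $\MM$ and has arguments in $\Lambda_k$, and both $p+q$ and $p_0+q_0$ are principal.
\end{itemize}
Initially the Christoffel constraints of the formula are pending and its divisibilities are declared. We declare the true signs of all variables, moduli and slacks of inequalities, including the inequalities which say that the bottoms are balanced.

A pending constraint with $p+q\lesssim p_0+q_0$ has a standard morphism. It then follows from linear identities, and we drop it. After round $1$ this removes all pending constraints.

\paragraph{Round $k$, Step 1: preparation.}
Every pending constraint with $p+q\asymp H_k$ now has its bottom in $\Lambda_{k-1}$. If it is not wide for $\Lambda_{k-1}\subset\Lambda_k$, then $aq-bp\in\Lambda_{k-1}$ for some standard coprime $a,b\ge0$. After a standard number of Euclidean steps, one entry of the pair is in $\Lambda_{k-1}$. By (F1) and (F2), we may replace the constraint by one with $p\in\Lambda_{k-1}$ and $q\asymp H_k$. We call such a constraint \emph{narrow}, and declare the signs of its $q-2p$, $x_j$ and $q-2p-x_j$. Let $\Pi$ be the set of elements of level $k$ that are now declared positive.

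\paragraph{Step 2: directions.}
Let $d$ be the rank of $\Lambda_k/\Lambda_{k-1}$, and put $r=2d+2$. Choose a direction $u_1$ by Lemma~\ref{lem:cone}. Let $\tau_1\gg H_k$ be a positive common multiple of the numbers $eD(u_1(S),S)$ of the wide constraints, and apply the map $y\mapsto y+\tau_1u_1(y)$ to $\Lambda_k$. It fixes $\Lambda_{k-1}$, keeps all other elements above level $k-1$, and keeps $\Pi$ positive and the wide constraints true. So the lemma applies to the image. Repeating this with $\tau_1\ll\tau_2\ll\cdots$, we obtain directions $u_1,\dots,u_r$, positive on $\Pi$, such that $u_j(S)$ has a certificate at $S+\sum_{i<j}\tau_iu_i(S)$.

Abbreviate $D(u(S),S')$ to $D(u,S')$, and put $[u,u']=u(p)u'(q)-u(q)u'(p)$. Group the wide constraints into \emph{classes} according to the plane $\QQ p+\QQ q$. Each $u_j$ is chosen from an open cone, so we can also ensure the following.
\begin{description}
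\item[(G1)] Any $d$ of the $u_j$ are linearly independent.
\item[(G2)] For each wide constraint, $[u_i,u_j]\ne0$ when $i\ne j$, and $D(u_1,S)\asymp H_k$.
\item[(G3)] If the planes of two classes meet in a line, $u_r$ does not vanish on it.
\end{description}
Choose the basis $z$ so that $u_{r-d+i}(z_j)$ is zero for $i>j$ and positive for $i=j$. Then every element of $\Pi$ has a positive coefficient on $z_d$. We identify a direction $u$ with the vector $u(z)$. For $y\in\Lambda_k$ and a vector $w$, let $y[w]$ be the result of substituting $w$ for $z$ in $y$.

\paragraph{Step 3: wide constraints.}
We treat each class separately. Let $S$ be its joint tuple. The symbols $p,q,D$ and $[\cdot,\cdot]$ refer to its first member, and $g=\gcd(p,q)=\gcd(p_0,q_0)$. The function $D$ of any other member is a fixed rational multiple of $D$. Choose a standard $K\ge1$ such that every multiple of $KD$ is a multiple of the number $eD$ of every member. Let $\Delta>0$ be a standard multiple of $K$, of $r!$, of all $[u_i,u_j]$ with $i\ne j$, and of all determinants of $d$ of the $u_j$.

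We claim that there is a vector $w$ of level below $k$ with these properties.
\begin{description}
\item[(W1)] $S[w]$ satisfies the constraints of the class. At $S[w]$, both $p+q$ and $D(u_1,\cdot)$ are $\asymp H_{k-1}$.
\item[(W2)] All certificate forms and all $D(u_j,\cdot)$ have the same signs at $S[w]$ as at $S$.
\item[(W3)] $w\equiv z$ modulo $\Delta^3g$.
\end{description}
Enlarge the groups so that colours also record Parikh vectors modulo a standard $K'$. Apply Lemma~\ref{lem:small} to the class with the following conditions, all satisfied by $S$. The forms $\varphi$ with $\varphi(S)\in\Lambda_{k-1}$ keep their values, for which a basis of such forms suffices. The signs in (W2) are kept. Finally $H_{k-1}\le p+q\le C|D(u_1,\cdot)|$, for a suitable standard $C$. We obtain a solution $\tilde S$ of level below $k$.

Let $J$ be the integer matrix with $S\equiv Jz$ modulo $\Lambda_{k-1}$. Every form that annihilates the columns of $J$ annihilates $S-\tilde S$. Each entry of $S-\tilde S$ is divisible by $K'$ times the gcd of its bottom, and these gcds are standard rational multiples of $g$. So if $K'$ is sufficiently divisible, then $S-\tilde S=J\zeta$ with $\zeta$ divisible by $\Delta^3g$. The vector $w=z-\zeta$ has $S[w]=\tilde S$. Since $Jw$ and $g$ have level below $k$, subtracting $\Delta^3g$ times a suitable vector of $\ker J$ brings $w$ below level $k$. This proves the claim.

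Add $w$ to $\Lambda$, replace the pending tuple $S$ by $S[w]$, and declare the signs in (W2) at $S[w]$. Introduce auxiliary variables $t_1\prec\dots\prec t_{r-d}$ for the class, and define rational linear polynomials $t_{r-d+1},\dots,t_r$ by
\begin{equation}\label{eq:chain}
z=w+t_1u_1+\dots+t_ru_r .
\end{equation}
By the choice of $z$, the polynomials $t_1,\dots,t_r$ have increasing leading variables and positive leading coefficients. Put
\[
S_j=S[w]+\sum_{i\le j}t_iu_i(S),\qquad D_j=D(u_j,S_{j-1}).
\]
For every $j$, declare $t_j>0$ and $KD_j\mid t_j$, clearing denominators on both sides.

A form in the certificate of $u_j$, evaluated at $S_{j-1}$, is its value at $S[w]$ plus a combination of $t_1,\dots,t_{j-1}$. If the combination is nonzero, declare that the form has the sign of its last nonzero coefficient. In either case the form has the same sign as in Step~2. So under the declarations, $u_j(S)$ is free at $S_{j-1}$ whenever $S_{j-1}$ is a solution. By induction, the constraints for $S_0=S[w]$ imply those for $S_r=S$.

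\paragraph{Step 4: narrow constraints.}
Group these by the line $\QQ p$, and treat each line separately. Let $f>0$ be a common multiple on this line of the numbers $ep$. Let $F$ consist of $\Pi$ and all moduli in $\Lambda$ of level $k$. Take a direction $u$ that gives the true signs on $F$. For a large standard $n$, choose $w\equiv z$ modulo $f$ within distance $f$ of $nH_{k-1}u$ in each coordinate. For $y\in F$, the element $y[w]$ is then $\asymp H_{k-1}$ and has the sign of $y$.

Add $w$ to $\Lambda$. Declare the signs of $f$ and of these $y[w]$, declare $f\mid z_i-w_i$ for all $i$, and replace each tuple $S$ of the group by $S[w]$. Lemma~\ref{lem:run} applies between $S$ and $S[w]$ in both directions. Indeed, a mark with $C_j=\sA$ has $x_j\in\Lambda_{k-1}$, so it is of type (i). A mark with $C_j=\sB$ is of type (ii) if $q-x_j\in\Lambda_{k-1}$, and of type (iii) otherwise. So the invariants are preserved. If $p$ has level below $k-1$, the new constraint is narrow in the next round, with the same $p$.

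\medskip
After the last round nothing is pending, and every declared sign is the sign of a leading coefficient. By Theorem~\ref{thm:lip} and the remark after it, it remains to show that the system $\Psi$ of declared divisibilities is solvable modulo every prime and is increasing.

\paragraph{Solutions modulo primes.}
Let $\ell$ be any prime of $\MM$. Give the basis variables their values in $\MM$. The original divisibilities and those of Step~4 then hold. For each class we need $\ell$-integral values $t_j$ that satisfy (\ref{eq:chain}), with $D_j\neq0$ and $v_\ell(KD_j)\le v_\ell(t_j)$. These conditions are $\ell$-adically open, so the auxiliary variables can then be made integers.

We use an interval of indices, and set $t_j=0$ outside it. For those $j$, the number $D_j$ is $D(u_j,S[w])$ or $D(u_j,S)$, and so it is nonzero. Note that the pairs of $S$ and $S[w]$ both have gcd $g$.

Suppose $\ell\mid\Delta$. The entries of $[u_i,u_j]\cdot(p,q)$ are integer combinations of $D(u_i,S)$ and $D(u_j,S)$. So at most one $j$ has $v_\ell(D(u_j,S))>v_\ell(\Delta g)$. Use the first $d$ or the last $d$ indices, avoiding this $j$. By (W3), the solution of (\ref{eq:chain}) has all $t_j$ divisible by $\Delta^2g$. Hence $D_j\equiv D(u_j,S)$ modulo $\Delta^2g$. For the indices used, $v_\ell(KD_j)\le v_\ell(\Delta^2g)\le v_\ell(t_j)$.

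Suppose $\ell\nmid\Delta$. In the same way, there are $j_0\in\{1,2\}$ and $j_1\in\{r-1,r\}$ such that $D(u_{j_0},S[w])/g$ and $D(u_{j_1},S)/g$ are units modulo $\ell$. Use the interval $[j_0,j_1]$. Divided by $g$ and reduced modulo $\ell$, equation (\ref{eq:chain}) defines a nonempty affine space for the unknowns $t_j/g$. On it, $D_{j_0}/g$ and $D_{j_1}/g$ are nonzero constants.

For $j_0<j<j_1$, the function $D_j/g$ is not constant on this space. Otherwise some linear functional $\psi$ would satisfy $\psi(u_i)=[u_j,u_i]$ for $j_0\le i\le j$ and $\psi(u_i)=0$ for $j\le i\le j_1$. One of these ranges has at least $d$ indices, so $\psi=[u_j,\cdot]$ or $\psi=0$, and either contradicts the other range. Since $\ell>r$, some point of the space makes every $D_j/g$ with $j_0\le j\le j_1$ a unit. It lifts to the required values.

If $\ell$ is standard, the solutions modulo $\ell$ are recognized by a standard finite automaton reading digits in base $\ell$. It accepts a word in $\MM$, and hence, by pumping, a word of standard length. So $\Psi$ has a standard solution modulo $\ell$.

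\paragraph{The system is increasing.}
For each nonconstant modulus $f$ we give a rational space $\hat M\ni f$ with two properties. If it contains a modulus, it contains the corresponding right-hand sides. Its elements that have no variable after the leading variable of $f$ lie in $\QQ f$. This suffices, as $\hat M$ contains the module of the primitive part of $f$, and a primitive polynomial that is proportional to no modulus generates its own module.

First, no other modulus is proportional to a modulus $D_r$ of round $k$. Indeed, $D_r=D(u_r,S)$ has level $k$ and $u_r(D_r)=0$. Apart from the $D_r$ of other classes, which (G3) excludes, the moduli in $\Lambda$ of level $k$ are proportional to elements of $\Pi$.

\emph{Case 1: $f$ comes from $D_j$ with $j\ge2$.} Let $\hat M=\QQ D_j+\QQ t_j$. The leading variable of $D_j$ is that of $t_{j-1}$, which gives the second property. We show that $\hat M$ contains no other modulus.

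If $\alpha D_j+\beta t_j$ has no auxiliary variable, then some functional $\psi$ has $\psi(u_i)=\alpha[u_j,u_i]$ for $i<j$, $\psi(u_j)=\beta$, and $\psi(u_i)=0$ for $i>j$. By (G1), $\psi=0$ or $\psi=\alpha[u_j,\cdot]$. So $\beta=0$, and by (G2) also $\alpha=0$ unless $j=r$. Any other modulus in $\hat M$ therefore contains auxiliary variables of this class. Comparing leading variables leaves only $D_{j+1}$. But then $D(u_{j+1},S_{j-1})$ would be proportional to $D_j$, so a nonzero combination of $p$ and $q$ would vanish identically at $S_{j-1}$. It would vanish both at $u_1$ and at $S[w]$, contradicting $D_1\ne0$.

\emph{Case 2: $f$ is any other principal modulus, of level $k$.} This covers the original moduli and all $D_1$. For each prime $\ell$ of $\MM$, fix the solution modulo $\ell$ found above. Let $\hat M$ consist of the polynomials $y$, with no auxiliary variables from rounds $\le k$, for which some standard $c\ne0$ makes $cy$ integral and gives $v_\ell(cy)\ge v_\ell(f)$ at all these solutions. If such a $y$ has no variable above level $k$, then $f$ divides $cy$ in $\MM$ and $cy\lesssim f$. So $y\in\QQ f$, which gives the second property.

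The first property is clear, except for a constraint $KD_j\mid t_j$ from a round $\le k$. But its modulus is not in $\hat M$. For $j=1$ it is a nonzero element of lower level than $f$. For $1<j<r$ it contains excluded auxiliary variables, by Case~1. For $j=r$ it lies in $\Lambda_k$ and is not proportional to $f$.

\emph{Case 3: $f$ is a modulus of Step~4 that is not principal, of level $k$.} All moduli on its line come from Step~4, in consecutive rounds ending with round $k+1$. Let $\hat M$ be spanned by $f$ and the $z_i-w_i$ of this line from these rounds. Its elements of level at most $k$ lie in $\QQ f$. Suppose it contains a modulus $y$ of level $k'>k$. With the vector $w$ of round $k'$, the element $y[w]$ is again in $\hat M$, is $\asymp H_{k'-1}$, and has a declared sign. Iterating, we reach an element of $\hat M$ that is $\asymp H_k$. It lies in $\QQ f$, which contradicts $f\ll H_k$. So $\hat M$ contains no modulus off the line of $f$.

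Thus $\Psi$ is increasing, and the formula has a solution in $\NN$.
\qed
\end{proof}

\begin{theorem}[Termination]
The solver terminates on every formula of $\SEA_2$.
\end{theorem}

\begin{proof}
If $\TT$ does not refute $\beta$, then by the completeness theorem $\beta$ has a solution in some model of $\TT$. By Theorem~\ref{thm:transfer} it has one in $\NN$, which the first search finds.
\qed
\end{proof}

This proves the first half of Theorem~\ref{thm:main}. The same argument shows that the base logic is decidable.

\subsection{Three Cycles}

Mansutti and Starchak \cite[Theorem 2]{MS} prove that satisfiability is undecidable for conjunctions of linear constraints and atoms of one predicate on positive integers $(p_a,p_b,p_c,k)$. By their Lemma~2.4 and the proof of their Lemma~2.6, this predicate holds exactly when
\begin{itemize}
\item $n=(p_a+p_b+p_c-3k)/2$ is a natural number, and $k$ divides $n,p_a,p_b,p_c$; and
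\item there is $X\in\{a,b,c\}^n$ such that $X\sigma^k$ has period $p_\sigma$ for each $\sigma\in\{a,b,c\}$.
\end{itemize}
We only have to count cycles. Code $a,b,c$ as $00,01,10$. The second condition is expressed by $X\in\{a,b,c\}^*$, $|X|=2n$ and, for each $\sigma$,
\[
X_\sigma=X\,Y_\sigma,\quad X_\sigma F_\sigma=E_\sigma X_\sigma,\quad Y_\sigma\in\sigma^*,\quad |Y_\sigma|=2k,\quad |E_\sigma|=2p_\sigma .
\]
This component has $19$ vertices and $21$ edges, so its cycle rank is three. A divisibility of $|Y|$ by $|E|$ is expressed with cycle rank one by $EY=YF$, $E\in0^*1$ and $Y\in\{\epsilon\}\cup\Sigma^*1$. Using fresh string variables for each atom, we obtain a formula of $\SEA_3$. This completes the proof of Theorem~\ref{thm:main}. Note that no variable occurs more than twice in any one of these equations.

\section{Related Work}

\paragraph{Decidable String Fragments.}
The idea of classifying formulas by their cycles comes from \cite{Acyclic} and \cite{Le}. Later fragments include chain-free and weakly chaining constraints \cite{ChainFree}, the quadratic fragments of \cite{Le18}, and regular-oriented equations \cite{LM}. These restrict the shape of the equations rather than their cycle rank, and our theorem does not subsume them. The use of divisibility to accelerate a single loop is due to Lin and Majumdar \cite{LM}. The closest result to ours is that of Day and Konefal \cite{DK}, whose two-unknown quadratic equations lie in $\SEA_2$.

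\paragraph{Undecidability.}
The predicate of \cite{MS} describes a ternary Euclidean algorithm, and its encoding builds on the three-period theorem of Castelli, Mignosi and Restivo \cite{CMR}. Gambhir \cite{Gambhir} links several tests derived from a quadratic equation in four unknowns. Both proofs isolate a sparse orbit by linking runs through their lengths. Our theorem shows that no such reduction can work with components of cycle rank two.

\paragraph{Arithmetic and Geometry.}
We rely on Lipshitz's local-to-global principle \cite{Lipshitz,DHMP}. Van den Dries and Wilkie \cite{DW} studied linear divisibility through its axioms and their models. The bounded coefficients in Lemma~\ref{lem:small} are in the spirit of Raney's transducers \cite{Raney} and of the Ostrowski automata of Hieronymi et al.\ \cite{Sturmian}, who decide the first-order theory of Sturmian words with addition. The shear in Lemma~\ref{lem:shear} is the multitwist familiar from translation surfaces \cite{Veech}, and Lemma~\ref{lem:cone} is inspired by the lifting of lines of interval exchanges to horocycles by Minsky and Weiss \cite{MW}. The folding in Lemma~\ref{lem:component} is that of Stallings \cite{Stallings}.

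\section{Conclusion and Future Work}

String logic with word equations, regular membership and Presburger length constraints is decidable with two cycles per component, and undecidable with three over any alphabet of at least two letters. Our procedure searches for proofs and has no explicit time bound. Existential Presburger arithmetic with divisibility, which is already expressible with one cycle per component, is NEXP-complete \cite{BCP}. The complexity of $\SEA_2$ remains open. It would also be useful to turn the rounds of the transfer proof into a practical elimination algorithm.

\end{document}
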